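# Paying for Training Data Can Benefit Everyone When a Creator Opts Out: Tight Limits on Monotone Compensation Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-creator platform model of Luo, Manzoor, Yang, and Yao (2026), sharing AI revenue with creators raises total surplus and harms consumers. We determine how far other compensation rules can improve on this outcome. We allow every *monotone* rule, meaning that a common price increase at unchanged sales benefits the platform and lowers no payment. Our bounds cover all equilibria in which creators do not randomize at the chosen prices. A rule that preserves consumer surplus keeps at most a fraction $(4b-2)^+/(4b+1)\le 2/5$ of the surplus gain from revenue sharing, where $b\in[0,1]$ is the AI's base quality. Taking AI adoption as given, this bound is tight for every $b$. A Pareto improvement over no compensation requires exactly one creator to withhold her data, and we give a closed-form necessary and sufficient condition for one to exist. Paying only the high-quality creator never harms a consumer or a creator. For every $b>1/2$, it is a Pareto improvement in an open set of markets.

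*Keywords:* Generative AI; Training Data; Platform Regulation; Revenue Sharing; Consumer Surplus

## 1 Introduction

A regulator who requires a platform to pay for training data must also say how. Payments can be royalties, per-use charges, or flat fees, and they can be divided among creators in many ways. Luo et al. (2026) show that an equal split of an AI royalty leads the platform to raise the price of creators' content. Displacement and total surplus rise, and consumer surplus falls. Their analysis leaves open whether a better rule could keep the gain and avoid the harm.

We show that in their model most of the gain cannot be separated from the harm. We consider all monotone rules, a class that contains the instruments above and lets the regulator tailor payments to every parameter. We study equilibria in which creators play pure strategies at the platform's chosen prices. In these equilibria, a rule that preserves consumer surplus forfeits at least three fifths of the gain. If the AI's base quality is at most one half, it forfeits all of it.

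The obstacle is that an AI trained on both creators suits every taste equally well. The platform can then raise both prices together until AI buyers have no surplus, and no monotone rule deters it. Consumers keep surplus only by buying from creators, whose sales are already inefficiently high without compensation.

The obstacle disappears when one creator opts out. The AI then suits some consumers better than others, so its buyers earn rents. We solve the model for the rule that keeps the royalty rate of Luo et al. and pays the entire royalty to the high-quality creator. The unpaid creator must live on her sales, which holds down the price of human content. The AI must in turn beat the paid creator's content at that price. This rule never harms a consumer or a creator, and in some markets the platform gains as well. We also identify exactly the markets in which some monotone rule has a Pareto-improving pure equilibrium. They are a limited set, with high content quality and a capable base model.

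We give two extensions. First, the quality-weighted rule of Luo et al. produces the same opt-out outcome in part of the region that they leave uncharacterized. There the AI displaces the high-quality creator and consumers gain. Second, when all creators contribute, the conflict between consumer surplus and total surplus extends to many creators and general tastes, under a coordination assumption.

### 1.1 Related Work

The closest paper is Luo et al. (2026), from which we take the model and the two benchmark equilibria. We also use two of their observations: a fully trained AI is priced at its quality under their regimes, and an AI trained on one creator cannot sell alongside that creator. We extend the first to all monotone rules. The second describes a configuration that occurs only off the equilibrium path in their results. We show that it is the only route to a Pareto improvement in our class.

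Other work on AI copyright compares legal regimes (Gans 2024, Achim 2026), designs data intermediaries (Dai et al. 2026), and ties payments to noisy attribution (Zhang et al. 2026). Chaimanowong (2026) shows that compensation can raise both engagement and profit by encouraging human creation. We hold content fixed, and our bounds come from the platform's pricing.

Our mechanism builds on the idea that dispersed valuations create information rents and uniform valuations remove them (Lewis and Sappington 1994, Johnson and Myatt 2006). Deneckere and McAfee (1996) show that adding a degraded product can be Pareto improving. Gradwohl and Tennenholtz (2022) obtain Pareto improvements from partial sharing of consumer data between Hotelling competitors. Here the narrower product replaces the better one, and a supplier's refusal is what keeps it narrow.

## 2 Model Setup

We use the main specification of Luo et al. (2026), take AI adoption as given, and enlarge the set of compensation rules. We write $x^+=\max\{x,0\}$.

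### 2.1 Consumers

Consumers have unit mass and unit demand and are uniform on $[0,1]$. Creator $L$ is at $0$ and creator $H$ is at $1$, with qualities $0<q_L<q_H<1$. Let $d_j(x)$ be the distance from $x$ to creator $j$, and let $b\in[0,1]$ be the AI's base quality. Define
$$m=\frac{q_H+q_L}{2},\qquad g=\frac{q_H-q_L}{2},\qquad z=b+m,\qquad y_k=b+\frac{q_k}{2}.$$
At the content price $P$ and the AI price $P_{AI}$, creator $j$'s content yields utility $q_j-P-d_j(x)$. The AI yields
$$
\begin{cases}
z-P_{AI} & \text{if trained on both creators},\\
y_k-P_{AI}-d_k(x) & \text{if trained on creator } k \text{ alone}.
\end{cases}
$$
The outside option yields zero. An untrained AI yields $b-1-P_{AI}\le 0$, so we identify it with the outside option. Ties are resolved first for creators and then for the AI. Demands are $D_H$, $D_L$, and $D_{AI}$.

### 2.2 Creators

Each creator *exits*, participates and *opts out* of training, or participates and *contributes*. Exit yields zero. Participation costs $c_j=\phi q_j$ and brings the gross payoff
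$$V_j=\alpha PD_j+T_j,$$
where $\alpha\in(0,1)$ and $T_j$ is her payment for training data.

A *compensation rule* specifies each $T_j\ge0$ as a function of creators' decisions, prices, and quantities, with $T_j=0$ unless $j$ contributes. It may depend on all parameters. We maintain the parameter restriction of Luo et al.

**Assumption 1 (Both creators are active before AI).** $q_H/q_L<1+\sqrt2$ and $0<\phi\le\phi^B\equiv\alpha\frac m2\left(q_L-\frac m2\right)/q_L$.

### 2.3 Platform

Total revenue is $X=P(D_H+D_L)+P_{AI}D_{AI}$, and profit is $\pi=X-V_H-V_L$.

**Definition 1 (Monotone rule).** A rule is *monotone* if the following holds whenever both creators contribute and the market is covered. Raising both prices by the same amount, with quantities fixed, lowers neither payment and strictly raises $\pi$.

Flat fees, arbitrary functions of quantities, and nondecreasing royalty schedules with total marginal rate below one are all monotone. A royalty may be divided equally, by quality, or in proportion to units sold. The definition excludes payments that act as a price control by confiscating a price increase.

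### 2.4 Timing and Equilibrium

Given the rule, the platform sets $P,P_{AI}\ge0$. Creators then decide simultaneously, and consumers buy. We use subgame-perfect equilibrium.

A profile of creators' decisions is *admissible* if it is a pure Nash equilibrium in which no creator exits when indifferent. *Full contribution* is the profile in which both contribute.

**Assumption 2 (Selection).** If some admissible profile is weakly best for both creators among admissible profiles, they play such a profile, and they choose full contribution if it qualifies. Otherwise they may play any admissible profile. If none exists, they play a mixed Nash equilibrium.

This is the selection of Luo et al. with exact payoff ties resolved, so their results still apply. We call an equilibrium *pure* if creators do not randomize at the prices the platform chooses. All equilibria that Luo et al. characterize are pure.

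We write $\mathrm{CS}$ for consumer surplus and $\mathrm{TS}$ for total surplus net of participation costs.

## 3 Main Analysis

We recall the benchmarks, bound what monotone rules can achieve, and then construct rules that benefit everyone. Appendix A lists the notation.

### 3.1 Benchmarks: No Compensation and Equal Sharing

Under *no compensation* (NC), participants must contribute and are not paid for it. Under *equal sharing* (C), contribution is voluntary and contributors split $\alpha P_{AI}D_{AI}$ equally.

**Lemma 1 (Luo et al. 2026, Propositions 2–4).** *In both regimes, both creators contribute and $P_{AI}=z$.*

1. *Under NC, the content price $P^{NC}\in[m/2,q_L)$ is the larger root of $\alpha P(q_L-P)=c_L$. Creator $j$ sells $D_j^{NC}=q_j-P^{NC}$, and the AI serves the remaining positive mass of consumers.*
2. *$\mathrm{TS}^C>\mathrm{TS}^{NC}$ and $\mathrm{CS}^C<\mathrm{CS}^{NC}$. If $b\ge g$, the AI serves every consumer under C.*

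Let $r_j=P^{NC}D_j^{NC}$ be the revenue from $j$'s content under NC. An outcome is a *Pareto improvement* if the platform, both creators, and every individual consumer are weakly better off than under NC, and total surplus is strictly higher.

### 3.2 When Both Creators Contribute

**Proposition 1 (Full contribution forces a tradeoff).** *Consider a pure equilibrium of a monotone rule in which both creators contribute and the AI sells. Then $P_{AI}=z$, and one of the following holds.*

1. *$P>P^{NC}$. Each creator sells less than under NC, and $\mathrm{CS}<\mathrm{CS}^{NC}$.*
2. *$P=P^{NC}$. Demands, consumer surplus, and total surplus are those of NC.*
3. *$P<P^{NC}$. Profit is lower than under NC, and $\mathrm{TS}^{NC}-\mathrm{TS}\ge \mathrm{CS}-\mathrm{CS}^{NC}>0$.*

*Proof.* See Appendix B.3.

Among these equilibria, any that raises total surplus or profit must increase displacement and harm consumers. In the other direction, each dollar gained by consumers destroys at least a dollar of total surplus.

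### 3.3 The Cost of Protecting Consumers

A rule can escape Proposition 1 by inducing a creator to opt out or exit. The next result bounds what this can achieve.

**Proposition 2 (Tight bound).** *Every pure equilibrium of a monotone rule with $\mathrm{CS}\ge\mathrm{CS}^{NC}$ satisfies*
$$\mathrm{TS}-\mathrm{TS}^{NC}\le\rho(b)\left(\mathrm{TS}^{C}-\mathrm{TS}^{NC}\right),\qquad \rho(b)\equiv\frac{(4b-2)^+}{4b+1}\le\frac25 .$$
*For each $b\in[0,1]$, no smaller constant is valid for all markets with base quality $b$.*

*Proof.* See Appendix B.4.

The rule that approaches the bound for $b>1/2$ makes an AI trained on $H$ alone serve the whole market. For $b>3/4$, it leaves the platform better off than under NC. For $1/2<b<3/4$, the platform makes a loss, so that construction relies on AI adoption being given.

The bound is a limit on compensation as an instrument. A regulator who controlled prices could lower both prices of regime C by $\mathrm{CS}^{NC}$ and pay creators enough to keep contributing. This would restore consumer surplus and keep the entire gain.

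### 3.4 Paying One Creator (S)

Let $k$ be one creator and $j$ the other. For a weight $\lambda\in(0,1]$, set
$$h=h_k(\lambda)\equiv\max\left\{D_j^{NC},\ \frac{2-y_k+\lambda q_j}{2+2\lambda}\right\}.$$
In the *exclusive outcome* $E_k(\lambda)$, creator $k$ contributes, creator $j$ opts out, and
$$P=q_j-h,\qquad P_{AI}=y_k-1+h,\qquad (D_j,D_{AI},D_k)=(h,\,1-h,\,0).$$
Define
$$G_k(\lambda)\equiv(1-h)(y_k-1+h)+\lambda h(q_j-h)+(1-\lambda)r_j-X^{NC}.$$
Thus $G_k(1)$ is the revenue gain of $E_k(1)$ over NC. Similarly, $G_k(1-\alpha)$ is the joint gain of the platform and creator $k$ in $E_k(1-\alpha)$.

**Lemma 2 (Exclusive outcomes).** *Suppose $G_k(\lambda)\ge0$. Then $y_k+q_j>2$, and the quantities in $E_k(\lambda)$ are the demands at its prices. Moreover:*

1. *$P\le P^{NC}$, no consumer is worse off than under NC, and $\mathrm{CS}>\mathrm{CS}^{NC}$.*
2. *$Ph\ge r_j$, strictly if $h>D_j^{NC}$.*
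3. *$P(q_k-P)\le r_k$.*

*Proof.* See Appendix B.5.

The *single-payee rule* S pays $H$ the amount $\alpha P_{AI}D_{AI}$ when she contributes, and never pays $L$. It is monotone and differs from C only in who receives the royalty. Creator $L$ remains free to contribute.

**Proposition 3 (Equilibrium under S).** *An equilibrium exists, and every equilibrium is pure.*

1. ***No change in allocation.*** *If $G_H(1)<0$, both creators contribute, and prices and demands are those of NC.*
2. ***Opt-out.*** *If $G_H(1)>0$, the outcome is $E_H(1)$. Consumer surplus and total surplus are both strictly higher than under NC.*

*If $G_H(1)=0$, exactly these two outcomes arise. In every case, no consumer and neither creator is worse off than under NC, $H$ is strictly better off, and*
$$\pi^S-\pi^{NC}=(1-\alpha)\,G_H(1)^+-\alpha zD_{AI}^{NC}.$$

*Proof.* See Appendix B.6.

Creator $L$ gives away her data only if doing so costs her no sales. The platform must therefore choose between a broad AI that serves only the consumers whom creators leave unserved and a narrow AI that replaces $H$. Under NC the second option is unavailable, because a displaced $H$ would exit. Under C the platform can displace both creators and has no reason to choose it.

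**Corollary 1 (Sharp threshold).** *If $b\le1/2$, no pure equilibrium of a monotone rule is a Pareto improvement. For every $b>1/2$ and every $\alpha$, rule S yields a Pareto improvement on a nonempty open set of $(q_H,q_L,\phi)$.*

*Proof.* See Appendix B.6.

Table 1 shows both the improvement and its cost relative to C.

**Table 1: Equilibria at $q_H=0.98$, $q_L=0.9$, $b=1$, $\alpha=0.3$, $\phi=\phi^B$**

| Regime | $P$ | $P_{AI}$ | $(D_L,D_{AI},D_H)$ | $\pi$ | $V_L$ | $V_H$ | CS | TS |
|---|---|---|---|---|---|---|---|---|
| NC | 0.47 | 1.94 | (0.43, 0.06, 0.51) | 0.426 | 0.061 | 0.072 | 0.223 | 0.654 |
| S | 0.47 | 0.92 | (0.43, 0.57, 0) | 0.509 | 0.061 | 0.157 | 0.255 | 0.855 |
| C | $\ge0.98$ | 1.94 | (0, 1, 0) | 1.358 | 0.291 | 0.291 | 0 | 1.813 |

### 3.5 When Everyone Can Gain

**Proposition 4 (Exact condition for a Pareto improvement).** *Some monotone rule has a Pareto-improving pure equilibrium if and only if*
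$$\max\{G_H(1-\alpha),\,G_L(1-\alpha)\}\ge0 .$$
*In every such equilibrium, one creator contributes and sells nothing. The other opts out and sells at least as much as under NC.*

*Proof.* See Appendix B.7.

The rule in the proof is a flat license fee for one creator, with a surcharge if the other creator's sales fall. The right creator to pay need not be $H$. At $(q_H,q_L,b,\phi)=(0.999,\,0.96,\,0.555,\,\phi^B)$, only $k=L$ passes the test.

## 4 Extensions

### 4.1 Quality-Weighted Compensation

Luo et al. also let $L$'s data add $\tau_Lq_L$ to AI quality in place of $q_L/2$. Their quality-weighted rule divides $\alpha P_{AI}D_{AI}$ among contributors in proportion to the quality each adds. For $q_H/q_L\ge\sqrt2$, their Proposition 8 shows that their displacement outcome ceases to be an equilibrium below a positive threshold of $\tau_L$. They do not determine what replaces it.

**Proposition 5 (Reversal under quality weighting).** *Suppose $G_H(1)>0$ and $h_H(1)>D_L^{NC}$, computed as in Section 3. For all sufficiently small $\tau_L>0$, the unique equilibrium outcome under quality weighting is $E_H(1)$.*

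*Proof.* See Appendix B.8.

In these markets, the NC outcome changes with $\tau_L$ only through the AI price. The proof of Proposition 2 of Luo et al. uses the transfer rates only through the fully trained quality, and it applies whenever that quality is at least $m$. Here it exceeds $y_H>1$. Relative to NC, compensation therefore raises $L$'s sales, fully displaces $H$, and raises consumer surplus.

The hypotheses and $q_H/q_L\ge\sqrt2$ all hold at $(q_H,q_L,b,\alpha,\phi)=(0.98,\,0.69,\,1,\,0.2,\,\phi^B)$. For small $\tau_L$, compensation raises $L$'s sales from $0.2725$ to $0.3$ and profit from about $0.525$ to $0.536$. The platform, each creator, and consumers as a group all gain strictly.

### 4.2 Many Creators and General Tastes

Let there be $n$ creators with a common price. Consumers' gross values $(v_1,\dots,v_n)$ have any bounded distribution for which $\max_jv_j$ is atomless, and ties among creators follow a fixed order. The AI is worth $z$ to every consumer if all creators contribute, and less otherwise.

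**Proposition 6 (General tradeoff).** *Suppose creators play full contribution whenever it is a Nash equilibrium. Take as reference full contribution at prices $(P_0,z)$ with $P_0\le z$. Any equilibrium of a monotone rule with full contribution and positive AI sales has $P_{AI}=z$. If its total surplus exceeds the reference level, then consumer surplus and creators' total sales are strictly below theirs.*

*Proof.* See Appendix B.9.

## 5 Conclusion

In the model of Luo et al., the harm to consumers is not specific to equal revenue sharing. It accompanies every pure equilibrium of a monotone rule that raises total surplus while keeping all training data. Avoiding it costs at least three fifths of the gain. Within that limit, a creator who opts out can protect consumers, because her refusal keeps the AI too narrow to extract their entire surplus.

Our results have limitations. The impossibility results make no claim about equilibria in which creators randomize at the chosen prices. They rely on a fully trained AI being equally valuable to all consumers. The constants and the exact Pareto condition also use two creators and uniform tastes. With many creators, one opt-out might create consumer rents at a smaller cost in quality, and the best possible bound in that setting remains open.

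## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $m,\ g$ | Mean quality and half the quality gap |
| $b,\ y_k,\ z$ | AI quality with no data, with $k$'s data, and with all data |
| $c_j,\ T_j,\ V_j$ | Creator $j$'s cost, data payment, and gross payoff |
| $X,\ W$ | Total revenue and consumers' gross utility |
| $r_j$ | Revenue from $j$'s content under NC |
| $D$ | Creators' total demand under NC, $D=2(m-P^{NC})\le m$ |
| $E_k,\ h_k,\ G_k$ | Exclusive outcome, the other creator's demand in it, and its gain |

## Appendix B Proofs

Throughout, $j$ and $k$ denote different creators. To show that a price pair is optimal, we bound profit in every outcome that has positive probability in any Nash equilibrium, pure or mixed, at any prices. We call such outcomes *realizable*.

Assumption 1 and $q_H<1$ give
$$g<q_L,\qquad g<1-m,\qquad c_j<\frac m2\Big(q_j-\frac m2\Big)\le\frac{q_j^2}{4}.\tag{B.1}$$
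The cost bound for $H$ follows from that for $L$, because $(q-m/2)/q$ increases in $q$.

### B.1 Consumer Demand

Parts (a)–(c) of the next lemma restate demand properties from Luo et al.

**Lemma B.1.**

*(a) If $D_j>0$, then $P\le q_j-D_j$. Hence $PD_j\le P(q_j-P)^+\le q_j^2/4$. If $k$ alone contributes and the AI sells, then $P_{AI}\le y_k-D_{AI}$.*

*(b) Suppose $k$ alone contributes. If $y_k-P_{AI}\le(q_k-P)^+$, then $D_{AI}=0$. Otherwise $D_k=0$.*

*(c) Suppose the AI sells under full contribution, and let $u=z-P_{AI}\ge0$. Then $D_j=(q_j-P-u)^+$ and $D_{AI}=1-D_H-D_L$. If $u=0$, then at these prices the AI sells under no other profile, and a participant's sales are the same under all profiles.*

*(d) Switching from contributing to opting out never lowers a creator's sales. In (c), it strictly raises them if $u>0$ and $D_j>0$.*

*(e) When $k$ contributes, AI demand is smallest if $j$ opts out.*

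*Proof.* Part (a) holds because buyers obtain nonnegative utility. In (b), the utility difference between the AI and $k$'s content is the same at every location.

In (c), creator $j$ beats the AI within distance $q_j-P-u$. The two intervals are disjoint because the AI sells. If $u=0$, the AI yields negative utility under every other profile.

For (d), opting out lowers every consumer's AI utility. If $u>0$ and $D_j>0$, then $j$'s marginal buyer strictly prefers her to $k$ and to the outside option. After the switch, this buyer also strictly prefers her to the AI, so her market expands.

For (e), exit by $j$ removes a competitor, and contribution by $j$ raises every consumer's AI utility. ∎

Under full contribution with $P_{AI}=z$ and positive AI sales, integration gives
$$\mathrm{CS}=\tfrac12\big(D_H^2+D_L^2\big),\qquad W+\mathrm{CS}=z+\sum_j(q_j-z)D_j.\tag{B.2}$$
If also $P<q_L$, then revenue and profit before data payments are
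$$X(P)=2P(m-P)+z(1-2m+2P),\qquad \Pi(P)=X(P)-2\alpha P(m-P).\tag{B.3}$$
Both expressions strictly increase on $[0,m)$ because $z\ge m$. Substituting $D_H^{NC}=D/2+g$ and $D_L^{NC}=D/2-g$ gives
$$W^{NC}=z+g^2-bD-\frac{D^2}{4},\qquad X^{NC}=z-bD-\frac{D^2}{2}.\tag{B.4}$$
Since $D\le m$ and $g^2<m(1-m)$,
$$X^{NC}\ge\frac{m^2}{2}+(1-m)(m+b)>\frac{m^2+g^2}{2}=\frac{q_H^2+q_L^2}{4}.\tag{B.5}$$
In particular, every outcome without AI sales has revenue below $X^{NC}$.

### B.2 An Unpaid Creator

**Lemma B.2.** *Suppose a rule never pays $j$. In any realizable outcome in which $j$ contributes and the AI sells, both creators contribute and $P_{AI}=z$.*

*Proof.* Contributing is a best reply for $j$, so it brings her positive expected sales revenue and $0<P<q_j$. By Lemma B.1(d), contributing and opting out must give her equal sales against every action that $k$ uses.

Suppose $k$ does not contribute in the given outcome. Then $D_j=0$ by Lemma B.1(b). Opting out would give $j$ positive sales, because consumers near her prefer her content to $k$'s and to the outside option. This is a contradiction.

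Now suppose both contribute and $P_{AI}<z$. By Lemma B.1(d), $D_j=0$. Hence $j$ also sells nothing when she opts out against a contributing $k$, which requires $y_k-1-P_{AI}\ge q_j-P$. As $y_j>y_k-1$, Lemma B.1(b) shows that she sells nothing as the sole contributor either. Contributing then never brings her revenue, a contradiction. ∎

### B.3 Proof of Proposition 1

*Step 1 (Both creators are paid if AI buyers have surplus).* Suppose $u=z-P_{AI}>0$. If $T_j=0$, participation requires $PD_j>0$, and Lemma B.1(d) makes opting out strictly better. So both payments are positive.

*Step 2 (The platform raises both prices).* Consider the prices $(P+u,z)$. Under full contribution, quantities are unchanged. By monotonicity, profit is strictly higher, the new payments $T_j'$ are positive, and the new net payoffs $R_j'$ are nonnegative.

By Lemma B.1(c), opting out at these prices yields $R'_j-T'_j$ whatever the other creator does. Full contribution is therefore admissible. A profile with exactly one contributor is not admissible: the other creator strictly prefers contributing to opting out, and weakly prefers it to exit. In a profile with no contributor, $j$ earns $0$ or $R_j'-T_j'$, and both are at most $R_j'$.

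Assumption 2 thus selects full contribution, and the deviation is profitable. This contradiction shows that $u=0$.

*Step 3 (The three cases).* Now $D_j=(q_j-P)^+$, so cases 1 and 2 follow from (B.2). If $P<P^{NC}$, then (B.3) gives $\pi\le\Pi(P)<\pi^{NC}$. By (B.2), $\mathrm{CS}>\mathrm{CS}^{NC}$ and
$$(\mathrm{TS}-\mathrm{TS}^{NC})+(\mathrm{CS}-\mathrm{CS}^{NC})=-2b\,(P^{NC}-P)\le0.\qquad∎$$

### B.4 Proof of Proposition 2

If both creators contribute and the AI sells, Proposition 1 gives $\mathrm{TS}\le\mathrm{TS}^{NC}$. Steps 1–3 bound all other outcomes, whatever the prices. We vary $b$ with the other parameters fixed, which leaves $D$ unchanged.

*Step 1 (A convex upper bound).* Let $\widetilde W=\mathrm{TS}+c_H+c_L$, which is gross utility plus the costs saved by exit. Put $v_k=\max\{q_k,y_k\}$, and let $\Omega(b)$ be the largest of the three numbers
$$\int_0^1\max\{0,\,v_L-x,\,v_H-1+x\}\,dx,\qquad \int_0^1(v_k-x)^+dx+c_j\quad(k=H,L).$$
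Suppose at most one creator contributes. The first number bounds $\widetilde W$ if both participate. The others bound it if only $k$ participates, and also if nobody does, since $c_k<q_k^2/2$. So $\widetilde W\le\Omega(b)$. In the same way, any outcome without AI sales has $\widetilde W\le\Omega(0)$.

Each integrand is convex and 1-Lipschitz in $b$, and so is $\Omega$.

*Step 2 (Two values of the bound).* We claim that
$$\Omega(0)<m-\frac{m^2}{4}+g^2,\qquad \Omega\big(\tfrac12\big)<\frac12+\frac m4.\tag{B.6}$$

At $b=0$ we have $v_k=q_k$. The first integral equals $m-\frac14+g^2$ if $m\ge\frac12$ and $m^2+g^2$ otherwise. Both values satisfy the claim. With $\gamma=(q_k-q_j)/2$, (B.1) gives
$$\frac{q_k^2}{2}+c_j<\frac{3m^2}{4}+\frac{m\gamma}{2}+\frac{g^2}{2}<m-\frac{m^2}{4}+g^2,$$
where the last step uses $m+\gamma/2<1$.

At $b=\frac12$ we have $v_k=(1+q_k)/2$. The first integral equals $\frac14+\frac m2+\frac{g^2}{4}$, which satisfies the claim because $m+g^2<1$. Finally,
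$$\frac{(1+q_k)^2}{8}+c_j<\frac{1+3q_k+2q_j}{8}=\frac{1+2q_k+q_j}{8}+\frac m4<\frac12+\frac m4.$$

*Step 3 (The bound).* By (B.4),
$$W^{NC}\ge m+b(1-m)-\frac{m^2}{4}+g^2 .$$
By (B.6), the right side exceeds $\Omega(0)$ for every $b$. Hence every outcome without AI sales has $\mathrm{TS}<\mathrm{TS}^{NC}$.

The right side is affine in $b$ and exceeds $\Omega(b)$ at $b=0$ and at $b=\frac12$. By convexity, $\Omega(b)<W^{NC}$ on $[0,\frac12]$. This proves the bound for $b\le\frac12$.

For $b>\frac12>g$, Lemma 1 gives $W^C=z$. The Lipschitz property gives $\Omega(b)<b+m/4=z-3m/4$. Therefore
$$\mathrm{TS}^C-\mathrm{TS}>\frac{3m}{4},\qquad \mathrm{TS}^C-\mathrm{TS}^{NC}=bD+\frac{D^2}{4}-g^2<\frac{m(4b+1)}{4}.$$
The outcome thus forfeits more than the fraction $3/(4b+1)=1-\rho(b)$ of the gain.

*Step 4 (Tightness).* For $b\le\frac12$ we have $y_H+q_L<2$. By Lemma 2 and Proposition 3, whose proofs do not use the present result, rule S reproduces the NC allocation and attains the bound of zero.

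Fix $b>\frac12$. Take $\phi=\phi^B$ and let $q_H,q_L,\alpha\to1$, so that eventually $y_H>1$. Never pay $L$. When $H$ contributes, pay her $\frac14$ if $D_{AI}=1$ and $3$ otherwise. This rule is monotone. By (B.1) and Lemma B.1(a), contributing is strictly dominant for $H$.

Revenue is below $2$, so any realizable outcome with $D_{AI}<1$ has profit below $-1$. Full contribution with $D_{AI}=1$ is not realizable: Lemma B.2 gives $P_{AI}=z$, and $L$'s participation gives $P<q_L$, so $D_L>0$. Hence $D_{AI}=1$ requires $H$ to be the sole contributor and $P_{AI}\le y_H-1$.

At the prices $(1,y_H-1)$, creator $L$ exits and profit is $y_H-\frac54>-1$. These prices are therefore optimal. In this equilibrium $\mathrm{CS}=\frac12$, while $\mathrm{CS}^{NC}\to\frac14$. Moreover $c_L\to\frac14$ and $W^{NC}\to\frac34$, so
$$\frac{\mathrm{TS}-\mathrm{TS}^{NC}}{\mathrm{TS}^C-\mathrm{TS}^{NC}}=\frac{y_H-\frac12+c_L-W^{NC}}{z-W^{NC}}\longrightarrow\frac{b-\frac12}{b+\frac14}=\rho(b).$$
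Profit tends to $b-\frac34$, and $\pi^{NC}\to0$. ∎

### B.5 Proof of Lemma 2

Fix $k$ and $\lambda$, and define
$$f(a,h)=a(y_k-a)+\lambda h(q_j-h),\qquad N=X^{NC}-(1-\lambda)r_j,$$
$$K=\{(a,h):h\ge D_j^{NC},\ a+h\le1\}.$$
Then $G_k(\lambda)=f\big(1-h_k(\lambda),h_k(\lambda)\big)-N$. Write $w=y_k-q_k=b-q_k/2$.

**Lemma B.3.** *(a) If $y_k+q_j\le2$, then $f<N$ everywhere. (b) If $y_k+q_j>2$, then $\big(1-h_k(\lambda),h_k(\lambda)\big)$ is the unique maximizer of $f$ on $K$.*

*Proof.* (a) Since $r_j\le q_j^2/4$, it suffices to show that $(y_k^2+q_j^2)/4<X^{NC}$. For $w\le0$ this follows from (B.5). Otherwise $0<w\le2(1-m)$. By (B.1), $g^2<(1-m)q_j$, so
$$\frac{y_k^2+q_j^2}{4}=\frac{m^2+g^2}{2}+\frac{w(2q_k+w)}{4}<\frac{m^2}{2}+(1-m)\Big(\frac{q_j}{2}+q_k+\frac w2\Big).$$
The last bracket equals $m+b-w/2$, so (B.5) gives the claim.

(b) Without the constraint $a+h\le1$, the maximizer has $a=y_k/2$ and $h\ge q_j/2$, which violates it. As $f$ is strictly concave, the constraint binds. The derivative of $f(1-h,h)$ is $2-y_k+\lambda q_j-(2+2\lambda)h$, which gives $h_k(\lambda)$. ∎

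*Proof of Lemma 2.* Lemma B.3(a) gives $y_k+q_j>2$, that is, $w>2(1-m)$. In particular, $y_k>1$ and $P_{AI}>0$.

*Step 1 (Demands and parts 1 and 2).* The second term in the definition of $h_k(\lambda)$ is a weighted average of $(2-y_k)/2$ and the larger number $q_j/2$. It increases in $\lambda$ and is below $q_j/2$. So either $h=D_j^{NC}$ or $D_j^{NC}<h<q_j/2$. This gives $0<P\le P^{NC}$ and part 2.

The AI beats $k$'s content if $1-h>q_k-P$. When $h=D_j^{NC}$, this says that $D_{AI}^{NC}>0$. Otherwise it follows from $1-2h>1-q_j>q_k-q_j$. The consumer at distance $h$ from $j$ obtains zero from both $j$ and the AI, so demands are as stated.

Under NC, consumers obtain surplus only from creators' content. Both creators' content is still available at a weakly lower price, so no consumer loses. Those who bought from $k$ strictly gain.

*Step 2 (Part 3).* The claim is immediate if $P=P^{NC}$ or $P<P^{NC}\le q_k/2$. It remains to rule out the case in which $h>D_j^{NC}$ and $P^{NC}>q_k/2$.

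Put $\gamma=(q_k-q_j)/2$, $t=w/2-\gamma$, and $A=D_{AI}^{NC}=1-2m+2P^{NC}$. In this case $D_j^{NC}<(2-y_k+q_j)/4$, which gives $A>t$. Also, $P^{NC}>q_k/2$ gives $A>1-q_j$.

Maximizing revenue over $h$ shows that the revenue $X$ of $E_k(\lambda)$ satisfies
$$X\le\frac{y_k+q_j-1}{2}+\frac{(y_k-q_j)^2}{8}=m-\frac12+t+\gamma+\frac{(t+2\gamma)^2}{2}.\tag{B.7}$$
By (B.4), $X^{NC}=m-\frac12+A-\frac{A^2}{2}+bA$. Using $t<A<1$ and $b=q_k/2+w$, we obtain
$$X^{NC}-X>\Big(\frac{Aq_k}{2}-\gamma\Big)+\Big(wA-\frac{w^2}{4}-g^2\Big).$$
The first bracket is positive because $Aq_k>(1-q_j)q_k>q_k-q_j$. Averaging the two lower bounds on $A$ gives $A>w/4+(1-m)/2$. The second bracket therefore exceeds $(1-m)^2-g^2>0$.

Thus $X<X^{NC}$. But part 2 gives $X-X^{NC}=G_k(\lambda)+(1-\lambda)(Ph-r_j)\ge0$, a contradiction. ∎

### B.6 Proof of Proposition 3 and Corollary 1

We use $f$ and $K$ with $k=H$ and $\lambda=1$, and write $G=G_H(1)$. By Lemma B.2, $H$ contributes in every realizable outcome with AI sales. Profit in realizable outcomes is therefore $(1-\alpha)X$. If $L$ participates with positive probability, then $\alpha P(q_L-P)\ge c_L$, so $P\le P^{NC}$.

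*Step 1 (A dominant strategy).* Suppose revenue is at least $X^{NC}$ at given prices when $H$ contributes and $L$ opts out. By (B.5) and Lemma B.1(a, b), the AI sells, $D_H=0$, and AI revenue exceeds $q_H^2/4$. By Lemma B.1(e), contributing pays $H$ more than $\alpha q_H^2/4$ whatever $L$ does. This exceeds her income from opting out. It also exceeds her cost, since $c_H\le\alpha r_H$. So contributing is strictly dominant at these prices.

*Step 2 (Revenue bound).* There are four kinds of realizable outcome.

(i) The AI does not sell. Then $X<X^{NC}$ by (B.5).

(ii) The AI sells and both creators contribute. Then $P_{AI}=z$ by Lemma B.2. By (B.3), $X\le X^{NC}$, with equality only at the NC prices.

(iii) The AI sells and $L$ exits. Then $X\le y_H^2/4$. If $y_H+q_L\le2$, this is below $X^{NC}$ by Lemma B.3(a). Otherwise $0<y_H+q_L-2<q_L$. Since $D_L^{NC}<q_L/2$, the point $(1-q_L/2,\,q_L/2)$ lies in $K$, and
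$$X^{NC}+G\ge f\Big(1-\frac{q_L}{2},\frac{q_L}{2}\Big)=\frac{y_H^2+q_L^2-(y_H+q_L-2)^2}{4}>\frac{y_H^2}{4}.$$

(iv) The AI sells and $L$ opts out. Suppose $X\ge X^{NC}$. By Step 1, $H$ contributes with probability one, so $L$'s participation requires $PD_L\ge r_L$. As $P\le P^{NC}$, the point $(D_{AI},D_L)$ lies in $K$. Lemmas B.1(a) and B.3 give $X\le f(D_{AI},D_L)\le X^{NC}+G$, with equality throughout only in $E_H(1)$.

Thus $X\le X^{NC}+G^+$, with equality only in the outcomes listed in the proposition.

*Step 3 (Attainment).* At the NC prices, a participant's sales do not depend on the profile, by Lemma B.1(c). Creator $L$ earns zero under every profile, and $H$ is paid only under full contribution. Full contribution is admissible, and Assumption 2 selects it.

Now let $G\ge0$, and consider the prices of $E_H(1)$. Creator $H$ contributes by Step 1. Opting out covers $L$'s cost by Lemma 2. Contributing would strictly lower her sales by Lemma B.1(d). So $E_H(1)$ is played.

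*Step 4 (Payoffs).* In the first outcome, the only change from NC is a transfer of $\alpha zD_{AI}^{NC}$ from the platform to $H$. In $E_H(1)$, Lemma 2 covers consumers and $L$, and Step 1 gives $V_H>\alpha q_H^2/4\ge V_H^{NC}$. Total surplus rises by $G+\mathrm{CS}-\mathrm{CS}^{NC}>0$. The profit formula follows from $\pi^{NC}=(1-\alpha)X^{NC}+\alpha zD_{AI}^{NC}$. ∎

*Proof of Corollary 1.* The first claim follows from Proposition 2. For the second, let $q_H,q_L\to1$ and $\phi/\phi^B\to1$. Then $P^{NC}$, $X^{NC}$, and $h_H(1)$ all tend to $\frac12$, and $D_{AI}^{NC}\to0$. Hence $G\to(2b-1)/4>0$ and $\pi^S-\pi^{NC}\to(1-\alpha)(2b-1)/4>0$. By continuity, both are positive on a nonempty open set. ∎

### B.7 Proof of Proposition 4

We use $f$, $K$, and $N$ with $\lambda=1-\alpha$, so that $N=\pi^{NC}+V_k^{NC}$.

*Step 1 (Exactly one creator contributes).* Consider a Pareto-improving pure equilibrium. The AI sells, by Step 3 of Appendix B.4. Proposition 1 rules out full contribution. So some creator $k$ contributes alone, and $D_k=0$.

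*Step 2 (The other creator stays).* The consumer at $j$'s location obtains $D_j^{NC}>0$ under NC. If $j$ exits, protecting this consumer requires $P_{AI}\le y_k-1-D_j^{NC}$. By (B.4), $X^{NC}>b-\frac12>y_k-1$. Since also $\alpha r_j<D_j^{NC}$,
$$\pi+V_k\le P_{AI}<X^{NC}-\alpha r_j=N.$$
Then the platform or $k$ is worse off, a contradiction.

*Step 3 (Necessity).* Creator $j$ opts out and is not worse off, so $PD_j\ge r_j>0$. The consumer at her location then buys from her, and protecting that consumer requires $P\le P^{NC}$. Hence $D_j\ge D_j^{NC}$ and $(D_{AI},D_j)\in K$. By Lemma B.1(a),
$$N\le\pi+V_k=P_{AI}D_{AI}+(1-\alpha)PD_j\le f(D_{AI},D_j).$$
Lemma B.3 now gives $G_k(1-\alpha)\ge0$.

*Step 4 (Sufficiency).* Let $G=G_k(1-\alpha)\ge0$ and $F=\alpha r_k+G/2$. Never pay $j$. When $k$ contributes, pay her $F$ if $D_j\ge D_j^{NC}$ and $F+2$ otherwise. This rule is monotone.

Consider the prices of $E_k(1-\alpha)$. Contributing is a best reply for $k$, by part 3 of Lemma 2 and $\alpha r_k\ge c_k$. Against it, opting out is $j$'s only admissible reply, by part 2 and Lemma B.1(d). In any profile in which $k$ does not contribute, $k$ nets at most $\alpha r_k-c_k\le F-c_k$, and $j$ nets at most $\alpha Ph-c_j$. Assumption 2 therefore allows $E_k(1-\alpha)$ to be played. Profit is
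$$N+G-F=\pi^{NC}+G/2 .$$

No realizable outcome yields more. Without AI sales, profit is below $(1-\alpha)X^{NC}\le\pi^{NC}$. With AI sales, $k$ contributes by Lemma B.2, and profit is negative unless $D_j\ge D_j^{NC}$. Suppose this inequality holds. If both creators contribute, then $P_{AI}=z$ and $P\le P^{NC}$, so profit is at most $\pi^{NC}$ by (B.3). If $k$ alone contributes, profit is at most $\max_Kf-F=\pi^{NC}+G/2$.

So $E_k(1-\alpha)$ is a pure equilibrium outcome. The platform and $k$ each gain $G/2$. By Lemma 2, neither $j$ nor any consumer loses, and consumer surplus strictly rises. ∎

### B.8 Proof of Proposition 5

The AI qualities are now $y_H$, $y_L'=b+\tau_Lq_L$, and $z'=y_H+\tau_Lq_L\le z$. Lemma B.1 holds with these values. Profit is $(1-\alpha)X$. Under full contribution, $L$'s share $\sigma$ of the royalty tends to zero with $\tau_L$. Every $o(1)$ term below is uniform in prices as $\tau_L\to0$.

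Let $\bar X=X^{NC}+G_H(1)$, with the symbols keeping their meaning from Section 3. Lemma 2 gives $y_H+q_L>2$. Hence $q_L>\frac12$ and $2g<q_H/2$. Since $h_H(1)>D_L^{NC}$, the revenue $\bar X$ equals the bound in (B.7), so $\bar X>\frac12$.

*Step 1 (No AI sales or one contributor).* If the AI does not sell or $L$ alone contributes, revenue is at most $(q_H^2+\max\{q_L,y_L'\}^2)/4$. This is below $\frac12$ for small $\tau_L$.

If $H$ alone contributes and the AI sells, revenue is at most $f(D_{AI},D_L)$ with $\lambda=1$. The constraint $h\ge D_L^{NC}$ is slack at the maximizer in Lemma B.3(b). By strict concavity, revenue is at most $\bar X$, with equality only in $E_H(1)$.

*Step 2 (Full contribution with a cheap AI).* Consider a realizable outcome with full contribution and AI sales. Suppose first that $y_L'-P_{AI}>(q_L-P)^+$. Put $\eta=y_H-y'_L=q_H/2-o(1)$, which exceeds $2g$ for small $\tau_L$.

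Whenever $H$ contributes, the AI sells to all consumers within distance $\eta$ of her. Under full contribution it sells to everyone, so $X=P_{AI}$. If $P_{AI}\ge\bar X$, contributing pays $H$ at least $\alpha(1-\sigma)\eta/2>\alpha q_H^2/4$, and she contributes with probability one. Contributing then pays $L$ at most $\alpha\sigma z'<c_L$, a contradiction. So $X<\bar X$.

*Step 3 (Full contribution with an expensive AI).* Now suppose $y_L'-P_{AI}\le(q_L-P)^+$, so that the AI does not sell when $L$ alone contributes. Put $v=q_L-P$ and $u=z'-P_{AI}$. Participation requires $\alpha Pv^+\ge c_L-o(1)$. Hence $P$ and $v$ are bounded away from zero, and $P\le P^{NC}+o(1)$.

Let $D_L'$ be $L$'s sales if she opts out against a contributing $H$. Contributing and opting out pay her equally against $H$'s other actions. As contributing is a best reply, $P(D_L'-D_L)\le\sigma z'$, so $D'_L-D_L=o(1)$.

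After she opts out, each rival offer yields at most $v+\frac12$ at $H$'s location. Thus $D_L'\ge\min\{v,\frac14\}$. It follows that $D_L>0$, and so $u<v$. By Lemma B.1(b, c),
$$D_L=v-u,\qquad D_{AI}=1-2m+2P+2u,\qquad D_L'=\min\{v,\tfrac12-g\}.$$
Hence $\min\{u,D_{AI}/2\}=D_L'-D_L=o(1)$, and $D_{AI}\le(1-2m+2P)^++o(1)$. By (B.3) and (B.5),
$$X\le2P(m-P)+z(1-2m+2P)^++o(1)\le X^{NC}+o(1)<\bar X .$$

*Step 4 (Attainment).* At the prices of $E_H(1)$, the strict inequality in Step 1 of Appendix B.6 survives multiplication by $1-\sigma$. So contributing is strictly dominant for $H$. If $L$ contributed, the AI would yield more than $1-h>h$ to every consumer. She would sell nothing and receive $o(1)$. Opting out pays her $\alpha Ph>c_L$. Thus $E_H(1)$ is played, and it is the only realizable outcome with revenue at least $\bar X$. ∎

### B.9 Proof of Proposition 6

Suppose $P_{AI}<z$, and raise both prices by $z-P_{AI}$. Under full contribution, purchases are unchanged, no creator's payoff falls, and profit strictly rises. At the new prices, opting out leaves a creator's sales unchanged and forfeits her payment. Exit yields zero, which is at most her payoff. Full contribution therefore remains a Nash equilibrium and is played. The deviation is profitable, so $P_{AI}=z$.

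A consumer with $v=\max_jv_j$ now buys from a creator exactly when $v\ge P$, and obtains $(v-P)^+$. If $P\le P_0$, the consumers who switch have $v<P_0\le z$ and leave the AI, so total surplus cannot rise. A rise therefore requires $P>P_0$ and a positive mass of consumers with $v\in(P_0,P)$. These consumers leave the creators and lose positive surplus, and no consumer gains. ∎
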